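# DETECTION LIMITS FOR DISCORDANT SUBGROUPS IN MULTIPLE OUTCOMES OF GAUSSIAN LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** A subgroup is *discordant* if each of its outcomes follows one of the main groups, but not always the same one. We determine how large such a subgroup must be in order to be detected among $n$ subjects. We assume common visit times, Gaussian errors with known serial covariance, a fixed number of outcomes, and a fixed, known number of main groups with nonvanishing proportions. The curves are unknown elements of spline spaces of any dimension, and the outcomes share a random effect with an unspecified distribution. When the effective squared separations are of order $\log n$, we find the exact exponent of the critical subgroup size, by means of a minimax lower bound and a matching test. Not knowing the curves leaves this exponent unchanged for dimensions $o(n\log n)$, and has an explicit cost beyond that range. For two groups and two outcomes, where the first outcome reveals its memberships and the second differs only weakly and only in shape, we find the critical size up to constants.

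*Key words and phrases:* Detection boundary, minimax lower bound, multiple outcomes, random effects, sparse mixture.

## 1. Introduction

Studies in medicine, economics, and marketing often record several outcomes from each subject over time. One reason to cluster these outcomes jointly is that some subgroups cannot be seen in any single outcome. Lv et al. (2020) found such a case among 25 product categories. Each of the two sales trajectories of carbonated beverages resembled that of a larger group, but the pair resembled neither, and the product formed a cluster of its own. We call such a subgroup discordant, and ask when a finding of this kind can be distinguished from noise.

Lv et al. (2020) state that their pairwise-grouping estimator recovers the true partition when every two subgroups are separated in every outcome. However, a discordant subgroup shares each of its curves with another group, so their minimum distance $d_f$ is zero. Gao, Lubberts and Pensky (2026) recover joint clusters from several views, but assume that the joint clusters have comparable sizes. Gao, Bien and Witten (2020) test whether two clusterings are independent, which is the opposite null hypothesis.

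The closest work is that of Gao and Ma (2022), who test whether two symmetric two-component Gaussian mixtures have the same labels. They obtain the detection boundary for known means, and attain it with unknown means when the dimensions grow sublinearly in $n$. However, densely observed curves can require more coefficients than there are subjects. In addition, longitudinal studies may have more than two groups, and a shared random effect makes the outcomes dependent.

Our goal is to find the detection boundary in the presence of all three features. We make three contributions. First, we prove a lower bound that quantifies the cost of not knowing the curves, in every dimension. Below this bound, no method can estimate even the number of subgroups consistently, which limits any extension of Corollary 1 of Lv et al. (2020). Second, we construct a test that attains the bound without knowing the curves, the group sizes, or the discordant pattern. Third, in a two-group problem with one weak outcome, we show that the cost of unknown curves can be a power of $n$.

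Two ingredients of the answer are known. Its variational form comes from sparse mixture detection with known distributions (Ingster (1997); Donoho and Jin (2004); Cai and Wu (2014); Kotekal (2022)). Its shrinkage factor appears in principal component analysis (Paul (2007)) and in misclassification rates (Giraud and Verzelen (2019); Ndaoud (2022)). The main new step is a reduction that justifies combining them, although integrating out the curves makes the subjects dependent and the labels need not be exactly recoverable.

Section 2 describes the model, and Section 3 presents the test. The main results are in Section 4, and closed forms are in Section 5. Section 6 concludes the paper. All proofs are in the Supplementary Material.

## 2. Model Framework

### 2.1. The model with outcome-specific memberships

There are $M\ge2$ outcomes and $G\ge2$ main groups. Outcome $m$ is observed at $T_m$ times common to all subjects. Subject $i$ has a pattern $\tau_i=(\tau_{i1},\dots,\tau_{iM})\in\{1,\dots,G\}^M$, and

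$$
y_{im}=f_{\tau_{im}m}+b_i\mathbf 1+\varepsilon_{im},\qquad \varepsilon_{im}\sim N(0,\Sigma_m). \tag{2.1}
$$

The errors are independent across $i$ and $m$, and $\Sigma_m$ is known and positive definite. The vectors $f_{gm}$ lie in a known subspace of $\mathbb R^{T_m}$ that contains $\mathbf 1$ and has dimension $p_m+1\ge2$. This can be the span of a B-spline basis, or all of $\mathbb R^{T_m}$. The random effects $b_i$ are unrestricted.

A subject is concordant if its pattern is $(g,\dots,g)$, which we abbreviate to $g$. For a nonconstant pattern $\sigma$, we test

$$
H_0:\ \text{all subjects are concordant}
$$

against

$$
H_1:\ k\text{ subjects have pattern }\sigma\text{, and the others are concordant}.
$$

Under either hypothesis, each outcome on its own follows the same $G$ curves.

### 2.2. Levels, shapes, and effective centers

Equip outcome $m$ with the inner product $u^T\Sigma_m^{-1}v$, and let $\kappa_m=\mathbf 1^T\Sigma_m^{-1}\mathbf 1$. The *level* of $f_{gm}$ is $a_{gm}=\mathbf 1^T\Sigma_m^{-1}f_{gm}/\kappa_m$. Its *shape* $\theta_{gm}\in\mathbb R^{p_m}$ consists of the coordinates of $f_{gm}-a_{gm}\mathbf 1$ in an orthonormal basis. Apart from pure noise, the data are

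$$
\ell_{im}=a_{\tau_{im}m}+b_i+N(0,1/\kappa_m),\qquad Y_{im}=\theta_{\tau_{im}m}+N(0,I_{p_m}).
$$

Let $Q$ map $\mathbb R^M$ to orthonormal coordinates on the orthogonal complement of $(\sqrt{\kappa_m})_m$. The observed levels split into two parts,

$$
x_{i0}=Q(\sqrt{\kappa_m}\,\ell_{im})_m,\qquad \bar\ell_i=\sum_m\kappa_m\ell_{im}\Big/\sum_m\kappa_m .
$$

Their errors are independent, and only $\bar\ell_i$ involves $b_i$.

Given group proportions $\pi_g$, let $\bar\theta_m=\sum_g\pi_g\theta_{gm}$, and define

$$
B_m=\sum_g\pi_g(\theta_{gm}-\bar\theta_m)(\theta_{gm}-\bar\theta_m)^T,\qquad \gamma_m=p_m/n .
$$

The *effective center* of a pattern $\tau$ is the concatenated vector

$$
c(\tau)=\Big(Q(\sqrt{\kappa_m}\,a_{\tau_mm})_m;\ \{B_m(B_m+\gamma_mI)^{-1}\}^{1/2}\theta_{\tau_mm},\ m=1,\dots,M\Big). \tag{2.2}
$$

Thus, the random effect removes one direction of the levels. A shape direction with between-group variance $\lambda$ is shrunk by the factor $\{\lambda/(\lambda+\gamma_m)\}^{1/2}$.

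## 3. Methodology

We learn a few directions for each outcome, and then check whether $G$ Gaussian components can explain the projections of held-out subjects. Sample splitting is also used in the adaptive test of Gao and Ma (2022).

**Algorithm 1.**

*Step 1. (Splitting)* Divide the subjects at random into $J=\lceil\log n\rceil$ folds of nearly equal size. Perform Steps 2 and 3 for every fold.

*Step 2. (Projection)* For each $m$, compute the leading $\min(G,p_m)$ principal directions of the centered vectors $Y_{im}$ outside the fold. For a subject in the fold, let $\hat x_i\in\mathbb R^d$ consist of $x_{i0}$ and the coordinates of $Y_{i1},\dots,Y_{iM}$ along these directions. Here $d<M(G+1)$.

*Step 3. (Goodness of fit)* Partition $\mathbb R^d$ into the unit cubes of the integer lattice, and let $N(C)$ count the $\hat x_i$ in the cube $C$. Write $n_*$ for the fold size. The fold passes if some mixture $F=\sum_{g=1}^Gw_gN(\mu_g,I)$ satisfies

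$$
\sup_C\big|\sqrt{N(C)}-\sqrt{n_*F(C)}\big|\le\log n,\qquad
\max_i\min_g\|\hat x_i-\mu_g\|^2\le2\log n+\sqrt{\log n}. \tag{3.1}
$$

*Step 4. (Decision)* Reject $H_0$ if some fold does not pass.

The test does not depend on the values of the $b_i$, and the search in Step 3 involves a bounded number of parameters.

## 4. Asymptotic Properties

Throughout, $G$, $M$, $\sigma$, and $\pi$ are fixed, and all other parameters may depend on $n$. We use the following conditions.

**A1.** The number $n_g$ of concordant subjects in group $g$ satisfies $n_g/n\to\pi_g>0$. Under $H_1$, $k=n^{1-\beta+o(1)}\ge1$, for some $\beta\in(0,1]$.

**A2.** For all $g$ and $h$,

$$
\frac{\langle c(g)-c(\sigma),\,c(h)-c(\sigma)\rangle}{2\log n}\to\Gamma_{gh},
$$

where $\Gamma$ is the Gram matrix of distinct nonzero vectors $e_1,\dots,e_G$.

**A3.** $\max_{g,h,m}|a_{gm}-a_{hm}|\le n^{o(1)}$.

Assumption A2 is the usual calibration for sparse detection, and A3 is needed only for the lower bound. There is no condition on $p_m$ or $T_m$.

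Let $\mathcal I(y)=\min_g\|y-e_g\|^2$, and define

$$
\beta^*=\max_y\Big[\min\Big\{1,\frac{1+\mathcal I(y)}2\Big\}-\|y\|^2\Big]. \tag{4.1}
$$

A component of $y$ orthogonal to all $e_g$ only lowers the objective. Hence $\beta^*$ depends only on $\Gamma$, and does so continuously. Taking $y=0$ shows that $\beta^*>1/2$. Moreover, $\beta^*=1$ if and only if $\min_g\Gamma_{gg}\ge1$.

We first show that Algorithm 1 reproduces the effective centers.

**Lemma 1.** *Assume A1 and A2. Take a fold chosen independently of the errors, and let $\hat c(\tau)$ be the mean of $\hat x_i$ for pattern $\tau$, given the data outside the fold. Then the limit in A2 holds in probability with $\hat c$ in place of $c$.*

The lower bound holds even if the parameters are almost known, except for the orientation of the shapes. Given a sequence satisfying A1 and A2, let $\delta_n=1/\log n$. For $j=0,1$, let $\mathcal N_j$ be the set of parameters obeying $H_j$ for which:

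- the levels are the given ones, and $|n_g/n-\pi_g|\le\delta_n$ for all $g$;
- the shapes $\theta'_{gm}$ are such that $\|\sum_gw_g\theta'_{gm}\|^2$ is within a factor $1\pm\delta_n$ of $\|\sum_gw_g\theta_{gm}\|^2$, for all $m$ and all $w$ with $\sum_gw_g=0$;
- the $b_i$ are independent of each other and of the errors, and follow a $t_3$ distribution with a fixed, known scale.

**Lemma 2.** *Assume A1 and A2 with $\beta>1/2$. There are centers $\tilde c(\tau)$ in a space of bounded dimension, which satisfy A2 with the same $\Gamma$ and have the following property. Let $h_\tau$ be the product of the $N(\tilde c(\tau),I)$ density and the density of $\bar\ell_i$ under pattern $\tau$ and the above $t_3$ effect. Let $\tilde P_0$ be the law of $n$ independent draws from $\sum_g\pi_gh_g$, and let $\tilde P_1$ replace $k$ of them, at random positions, by draws from $h_\sigma$. Then there are priors giving mass $1-o(1)$ to $\mathcal N_0$ and $\mathcal N_1$, respectively, whose marginal laws for the data (2.1) satisfy*

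$$
\mathrm{TV}(P_0,P_1)\le\mathrm{TV}(\tilde P_0,\tilde P_1)+o(1).
$$

**Remark 1.** Two familiar shortcuts are unavailable here. Revealing the curves to the statistician removes the shrinkage in (2.2). Revealing the labels removes the competition between groups in $\mathcal I(y)$. The proof of Lemma 2 keeps both sources of uncertainty.

**Theorem 1.** *Under A1–A3, if $\beta>\beta^*$, then*

$$
\inf_\psi\Big\{\sup_{\mathcal N_0}P(\psi=1)+\sup_{\mathcal N_1}P(\psi=0)\Big\}\to1,
$$

*where the infimum is over all tests.*

**Theorem 2.** *The rejection probability of Algorithm 1 tends to zero uniformly over all parameters obeying $H_0$. Under $H_1$, A1, and A2, it tends to one if $\beta<\beta^*$ or $\min_g\Gamma_{gg}>1$. This holds for arbitrary random effects, and uniformly over $\mathcal N_1$.*

**Remark 2.** The shrinkage changes the inner products in A2 by $O(\max_m\gamma_m)$; see (S.1). Therefore, the boundary equals that for known curves whenever $\max_mp_m=o(n\log n)$. Section 5 shows that this range cannot be enlarged. The two theorems also show that, under A3, a known $t_3$ random effect gives the same boundary as completely arbitrary effects.

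**Corollary 1.** *Assume A1–A3. If $\beta>\beta^*$, no estimator of the number of subgroups is uniformly consistent over $\mathcal N_0\cup\mathcal N_1$. A single discordant subject can be detected if $\min_g\Gamma_{gg}>1$, and cannot be detected, in the sense of Theorem 1, if $\min_g\Gamma_{gg}<1$.*

The first statement holds because the two hypotheses have $G$ and $G+1$ subgroups. The second is the case $k=1$ of the two theorems.

Finally, we consider an outcome whose separation is far below the scale of A2.

**Theorem 3.** *Let $G=M=2$, $\sigma=(1,2)$, and $a_{12}=a_{22}$. Suppose that the labels $\tau_{i1}$ are observed, with both proportions bounded away from zero. Let*

$$
\Delta=\|\theta_{12}-\theta_{22}\|>0,\qquad \rho^2=\frac{\Delta^4}{\Delta^2+\gamma_2},
$$

*and assume that $\rho=O(1)$ and $k=o(n)$.*

*(i) For each $\alpha\in(0,1)$, there is a test of exact level $\alpha$, which uses no unknown parameter, whose power tends to one if $k\rho^2/\sqrt n\to\infty$.*

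*(ii) If $k\rho^2/\sqrt n\to0$, then the smallest sum of the two worst-case error probabilities, over shapes with squared distance in $[\Delta^2/2,2\Delta^2]$, tends to one. This holds even when all $b_i=0$.*

**Remark 3.** The labels $\tau_{i1}$ may be treated as observed, at a cost of $o(1)$ in the error probabilities, whenever the first outcome alone permits exact recovery. With known curves, a linear statistic detects $k\gg\sqrt n/\Delta$ discordant subjects. With unknown curves, the critical size is of order $\sqrt n/\Delta^2+p_2/(\sqrt n\Delta^4)$. For small $\Delta$, this is larger even when $p_2=1$.

## 5. Examples with Two Groups

Let $G=2$ and $\Gamma_{11}=\Gamma_{22}$. Put $u=(\Gamma_{11}-\Gamma_{12})/2$ and $v=(\Gamma_{11}+\Gamma_{12})/2$, so that we may take $e_1,e_2=(\pm\sqrt u,-\sqrt v)$. Because $\mathcal I(s,t)\le\mathcal I(0,t)+s^2$, the maximum in (4.1) is attained at a point $(0,t)$. Maximizing over $t$ gives

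$$
\beta^*=\begin{cases}
1/2+u/2+v, & u+4v\le1,\\
1-(\sqrt{1-u}-\sqrt v)^2, & u+v<1<u+4v,\\
1, & u+v\ge1.
\end{cases} \tag{5.1}
$$

### 5.1. The cost of unknown curves

Take $M=2$, equal proportions, and equal levels. Let $\|\theta_{1m}-\theta_{2m}\|^2=8r\log n$ and $p_m/(2n\log n)\to a$ for both outcomes. With $\tilde r=r^2/(r+a)$, we have $u=v=2\tilde r$, and

$$
\beta^*=\begin{cases}
1/2+3\tilde r, & \tilde r\le1/10,\\
2\sqrt{2\tilde r(1-2\tilde r)}, & 1/10<\tilde r<1/4,\\
1, & \tilde r\ge1/4.
\end{cases}
$$

For $a=0$, this is the equal-signal boundary of Gao and Ma (2022), up to parametrization. For $r\le1/4$, every $a>0$ gives a strictly smaller $\beta^*$. Hence no test attains their boundary once the dimension is of order $n\log n$.

### 5.2. The role of the shared random effect

In the same setting, let $\kappa_1=\kappa_2=\kappa$, and add level differences $a_{11}-a_{21}=\ell$ and $a_{12}-a_{22}=\pm\ell$, where $\kappa\ell^2=4q\log n$ and A3 holds. Then $\Gamma_{11}=4\tilde r+q$ and $\Gamma_{12}=\pm q$.

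Suppose that $10\tilde r+4q\le1$. By (5.1), $\beta^*=1/2+3\tilde r+q$ when the signs agree, and $\beta^*=1/2+3\tilde r+q/2$ when they differ. With equal signs, the level difference between the main groups is confounded with the random effect. Nevertheless, this is the case in which discordant subjects are easier to detect.

## 6. Conclusion

We have found the exact detection exponent for a discordant subgroup in the Gaussian model (2.1). The unknown curves and the shared random effect affect it only through the effective centers (2.2). The lower bound applies to every clustering method, and the test shows that separation in every outcome is not needed for detection.

We have not treated unknown serial covariance, subject-specific visit times, non-Gaussian errors, or the critical case $\beta=\beta^*$. The weak-signal problem in which neither outcome reveals its labels is also not settled here.

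## Supplementary Material

We write $\tilde O(\cdot)$ for a bound that holds up to a fixed power of $\log n$. The matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Besides standard bounds on Gaussian matrices, we use two facts.

- If $\phi$ is $L$-Lipschitz on an interval containing the spectra of symmetric matrices $A$ and $A'$, then $\|\phi(A)-\phi(A')\|_F\le L\|A-A'\|_F$.
- If $S$ and $S'$ are independent uniform $k$-subsets of an $n$-set, then $Ee^{s|S\cap S'|}\le\exp\{(k^2/n)(e^s-1)\}$ for all real $s$. This follows from the convex comparison with sampling with replacement (Hoeffding (1963), Theorem 4).

When treating one outcome, we drop the index $m$. Let $\Theta$ be the Gram matrix of the vectors $\theta_g-\bar\theta$, let $D=\mathrm{diag}(\pi)$, and let $\phi(x)=x^2/(x+\gamma)$. The Gram matrix of the shrunken vectors is

$$
K=D^{-1/2}\phi(D^{1/2}\Theta D^{1/2})D^{-1/2}=\Theta(\Theta+\gamma D^{-1})^{-1}\Theta,\qquad \|\Theta-K\|=O(\gamma). \tag{S.1}
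$$

By A2, $\|K\|=O(\log n)$. With $\lambda=\|B\|\asymp\|\Theta\|$, it follows that

$$
\frac{\lambda^2}{\lambda+\gamma}=O(\log n),\qquad \lambda=O\big(\log n+\sqrt{\gamma\log n}\big). \tag{S.2}
$$

### S1. Proof of Lemma 1

The level coordinates of $\hat c$ and $c$ agree, so consider the shapes of one outcome. After an orthogonal transformation of its rows, the centered training matrix is $Y=H+W$. It has $\nu=n(1-o(1))$ rows, $W$ is standard Gaussian, and $H$ has rank less than $G$.

The training proportions tend to $\pi$. Thus $B'=H^TH/\nu$ lies between $(1-o(1))B$ and $(1+o(1))B$. In this proof, we redefine $\gamma=p/\nu$, which changes it by a factor $1+o(1)$. Let $A=HH^T/\nu$, and let $P$ project onto the selected principal directions. We claim that

$$
\|HPH^T/\nu-\phi(A)\|=o_P(\log n). \tag{S.3}
$$

Suppose first that $\gamma\le(\log n)^{3/4}$. We have $\|H(I-P)\|\le\|Y(I-P)\|+\|W\|\le2\|W\|$, and $\|W\|^2/\nu=O_P(1+\gamma)$. Because $0\le x-\phi(x)\le\gamma$ for $x\ge0$, (S.3) follows.

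Now suppose that $\gamma>(\log n)^{3/4}$, and put $t=\sqrt\gamma+\sqrt\lambda$. By (S.2), $t^2/\gamma=O\{(\log n)^{1/4}\}$ and $t/\gamma\to0$. Gaussian matrix bounds give

$$
\|WW^T/\nu-\gamma I\|=O_P(\sqrt\gamma),\qquad \|HW^T\|/\nu=O_P(\sqrt\lambda).
$$

Let $\hat A=\hat U\hat\Lambda\hat U^T$ be the part of $YY^T/\nu-\gamma I$ that corresponds to its $G$ largest eigenvalues. By these bounds and Weyl's inequality, both $A$ and $HY^T/\nu$ are within $O_P(t)$ of $\hat A$.

The principal directions are the columns of $\hat V=Y^T\hat U\{\nu(\gamma I+\hat\Lambda)\}^{-1/2}$. The function $\chi(x)=x/\sqrt{x+\gamma}$ has Lipschitz constant $O(\gamma^{-1/2})$ on $[-\gamma/2,\infty)$, and $A-\hat A$ has rank at most $2G$. Therefore,

$$
\nu^{-1/2}H\hat V\hat U^T=\chi(\hat A)+O_P(t/\sqrt\gamma)=\chi(A)+O_P(t/\sqrt\gamma).
$$

Multiplying by the transpose proves (S.3), because $\chi^2=\phi$ and $\|\chi(A)\|=O(\sqrt{\log n})$.

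Every shape difference can be written as $v=H^Tw$, with $\|w\|^2=O(1/n)$. For two such differences, (S.3) gives

$$
v^TPv'=v^TB'(B'+\gamma I)^{-1}v'+o_P(\log n).
$$

The map $X\mapsto X(X+I)^{-1}$ is operator monotone. Hence replacing $B'$ by $B$, and $p/\nu$ by $p/n$, changes the right side by $o(\log n)$. Summing over the outcomes completes the proof. $\square$

### S2. Proof of Lemma 2

Because $\beta>1/2$, every term of order $\tilde O(k/\sqrt n)$ tends to zero.

*Step 1. The priors.* Subtract the given vectors $\bar\theta_m$ from the data. Call an outcome *long* if $p_m\ge n$. For a long outcome, draw the $G\times p$ matrix $\theta$ of shapes with independent $N(0,\Theta/p)$ columns, independently across outcomes. For every other outcome, keep the given shapes.

Under $P_0$, draw labels $z_i$ independently from $\pi$. Under $P_1$, do the same, and then assign pattern $\sigma$ to a uniform $k$-subset $S$. The Wishart matrix $\theta\theta^T$ is within a factor $1\pm O_P(p^{-1/2})$ of $\Theta$. Thus the priors give mass $1-o(1)$ to $\mathcal N_0$ and $\mathcal N_1$.

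*Step 2. Independent scores under $P_0$.* Let $Z$ be the $n\times G$ indicator matrix of $z$, let $N=Z^TZ=\mathrm{diag}(n_g)$, and let $\Pi$ project onto the orthogonal complement of the columns of $Z$.

For a long outcome with data matrix $Y$, let $\bar Y$ be the $G\times p$ matrix of group means, and let $R=\Pi Y$. An empty group, which has vanishing probability, receives an independent Gaussian row in $\bar Y$. Define

$$
U=(\bar Y\bar Y^T)^{-1/2}\bar Y,\qquad V=\Theta+\gamma D^{-1},\qquad \mu=\Theta V^{-1/2}.
$$

Then $\mu\mu^T=K$. Write $\mu_g$ and $R_i$ for rows of $\mu$ and $R$. With auxiliary independent vectors $\zeta_g\sim N(0,I_G/n_g)$, put

$$
x_i=\mu_{z_i}+UR_i+\zeta_{z_i}.
$$

Let $R^\perp$ contain the coordinates of $R$ in an orthonormal basis, determined by $\bar Y$, of the complement of the rows of $U$.

Given $z$, the matrix $R$ is independent of $\bar Y$, and adding $\zeta_g$ undoes the centering within group $g$. Hence, given $z$, the $x_i$ are independent $N(\mu_{z_i},I)$ vectors, and they are independent of $(\bar Y,R^\perp)$. In addition, $UR_i=x_i-\bar x_{z_i}$, where $\bar x_g$ is the mean of the scores in group $g$.

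For an outcome that is not long, let $x_i$ be the coordinates of $Y_i$ in the span of the centered shapes. The remaining coordinates are pure noise, and $\|\Theta-K\|=O(1)$ by (S.1).

Let $\xi_i$ collect $\bar\ell_i$, $x_{i0}$, and the scores of all outcomes. Concatenating the level contrasts and the outcome-specific means defines centers $\tilde c(\tau)$ with the same limit $\Gamma$. Under $P_0$, the pairs $(z_i,\xi_i)$ are independent, with density $\pi_gh_g$.

Put $L=h_\sigma/\sum_g\pi_gh_g$. For a fixed $k$-set $S$, let $L_S=\prod_{i\in S}L(\xi_i)$, and define a probability measure by $dQ_S=L_S\,dP_0$. Under $Q_S$, we have $\xi_i\sim h_\sigma$ for $i\in S$. The law of the other pairs is unchanged, and so is the conditional law of $(\bar Y,R^\perp)$ given $(z,\xi)$.

Let $V_z=\Theta+pN^{-1}$. With $Q_S$-probability tending to one, the following bounds hold for all groups and all long outcomes:

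$$
\Big|\frac{n_g}n-\pi_g\Big|+\|\bar x_g-\mu_g\|\le\frac{\log n}{\sqrt n},\quad
\max_{i\in S}\|x_i\|\le\log n,\quad
\|\bar Y\bar Y^T-V_z\|\le\frac{\gamma\log^2n}{\sqrt p}. \tag{S.4}
$$

The last bound holds because $\bar Y$ has independent $N(0,V_z/p)$ columns and $\|V_z\|=O(\gamma\log n)$. Let $\mathcal F$ be generated by $z$, $\xi$, and the matrices $\bar Y$. The event (S.4) belongs to $\mathcal F$.

*Step 3. Changing the labels on $S$.* Fix a long outcome, and work on the event (S.4). Let $z'$ be any labeling for this outcome that agrees with $z$ outside $S$. We expand the ratio of the marginal densities of $Y$ under $z'$ and $z$. The statistics $\bar Y$, $R$, and $U$ are still computed from $z$, and all bounds are uniform in $z'$.

Let $E=Z'-Z$ and $F=N^{-1}Z^TE$, so that $\|E\|^2=O(k)$ and $\|F\|=O(k/n)$. Given $\theta$ and the labels $z'$, the matrices $\bar Y$ and $R$ are independent, with means $(I+F)\theta$ and $\Pi E\theta$. Marginally, the columns of $\bar Y$ are independent $N(0,V'/p)$, where

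$$
V'=(I+F)\Theta(I+F)^T+pN^{-1}.
$$

Given $\bar Y$, the columns of $\theta$ are independent Gaussian vectors with a common covariance $\Omega\preceq\Theta/p$. The conditional mean of $\theta$ is $\mu'U$, where

$$
\mu'=\Theta(I+F)^TV'^{-1}(\bar Y\bar Y^T)^{1/2}.
$$

Because $\gamma\ge1$, (S.2) gives $\|\Theta\|=\tilde O(\sqrt\gamma)$. The matrices $V/\gamma$, $V_z/\gamma$, $V'/\gamma$, and $\bar Y\bar Y^T/\gamma$ are within $\tilde O(n^{-1/2})$ of one another, and their eigenvalues lie between $1/2$ and $\tilde O(1)$. Consequently,

$$
\|\mu'-\mu\|=\tilde O(n^{-1/2}),\qquad
\|\Omega\|=\tilde O\Big(\frac1{\sqrt{np}}\Big),\qquad
\frac{\|V'-V_z\|}\gamma=\tilde O\Big(\frac k{\sqrt{np}}\Big). \tag{S.5}
$$

The density ratio is a product of three factors, for $\bar Y$, $RU^T$, and $R^\perp$.

(a) By (S.4) and (S.5), the logarithm of the factor for $\bar Y$ is

$$
\frac p2\mathrm{tr}\{(V_z^{-1}-V'^{-1})(\bar Y\bar Y^T-V_z)\}
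-\frac p2\{\mathrm{tr}(V'^{-1}V_z)-G-\log\det(V'^{-1}V_z)\}
=\tilde O\Big(\frac k{\sqrt n}+\frac{k^2}n\Big).
$$

(b) Put $A=\Pi E\Omega E^T\Pi$. Given $\bar Y$, the matrix $RU^T$ has mean $\Pi E\mu'$ and independent columns with covariance $\Pi+A$ under $z'$. Under $z$, its mean is zero and the covariance is $\Pi$. With $X=RU^T-\Pi E\mu'$, the logarithm of this factor is

$$
\langle RU^T,E\mu'\rangle-\tfrac12\|\Pi E\mu'\|_F^2
+\tfrac12\mathrm{tr}\{X^TA(I+A)^{-1}X\}-\tfrac G2\log\det(I+A).
$$

The matrix $E$ is supported on the rows in $S$, so (S.4) gives $\|E^TX\|_F=\tilde O(k)$. The third term is therefore at most $\|\Omega\|\,\|E^TX\|_F^2=\tilde O(k^2/n)$, and the fourth is $\tilde O(k/n)$. Furthermore,

$$
\|E\mu'\|_F^2-\|\Pi E\mu'\|_F^2=\|N^{-1/2}Z^TE\mu'\|_F^2=\tilde O(k^2/n).
$$

Replacing $\mu'$ by $\mu$, and $UR_i$ by $x_i-\mu_{z_i}$, costs $\tilde O(k/\sqrt n)$. Hence the logarithm equals

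$$
\tfrac12\sum_{i\in S}\big(\|x_i-\mu_{z_i}\|^2-\|x_i-\mu_{z_i'}\|^2\big)+o(1).
$$

(c) The factor for $R^\perp$ compares $p-G$ independent $N(0,\Pi+A)$ columns with $N(0,\Pi)$ columns. Under $Q_S$ and given $\mathcal F$, it has mean one. By (S.5), its second moment is

$$
\det(I-A^2)^{-(p-G)/2}=1+\tilde O(k^2/n).
$$

For the levels and the outcomes that are not long, the density ratio is exactly the corresponding factor of $h$. Multiplying over the outcomes, we obtain, for any patterns $\tau_S$ on $S$,

$$
\frac{p(\text{data}\mid z_{S^c},\tau_S)}{p(\text{data}\mid z)}
=W(\tau_S)\prod_{i\in S}\frac{h_{\tau_i}(\xi_i)}{h_{z_i}(\xi_i)}, \tag{S.6}
$$

where $E_{Q_S}\{|W(\tau_S)-1|\mid\mathcal F\}=o(1)$ on (S.4), uniformly in $\tau_S$.

*Step 4. Averaging over the hidden labels.* The likelihood ratio of $(z_{S^c},\text{data})$, for the alternative with discordant set $S$, is

$$
\Lambda_S=\frac{p(\text{data}\mid z_{S^c},\sigma,\dots,\sigma)}
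{\sum_{z_S'}\big(\prod_{i\in S}\pi_{z_i'}\big)\,p(\text{data}\mid z_{S^c},z_S')}.
$$

By (S.6),

$$
\frac{\Lambda_S}{L_S}=\frac{W(\sigma,\dots,\sigma)}{\sum_{z_S'}\omega(z_S')W(z_S')},
\qquad \omega(z_S')\propto\prod_{i\in S}\pi_{z_i'}h_{z_i'}(\xi_i).
$$

The weights $\omega$ sum to one and are $\mathcal F$-measurable. Thus the numerator and the denominator both tend to one in $Q_S$-probability. Because $E_0\Lambda_S=E_0L_S=1$,

$$
E_0|\Lambda_S-L_S|=2E_{Q_S}(1-\Lambda_S/L_S)_+\to0.
$$

By symmetry, this quantity does not depend on $S$.

Let $E_S$ denote the average over $S$. The likelihood ratio $dP_1/dP_0$ of the data is $E_0(E_S\Lambda_S\mid\text{data})$. Therefore,

$$
2\,\mathrm{TV}(P_0,P_1)\le E_0|E_SL_S-1|+o(1)=2\,\mathrm{TV}(\tilde P_0,\tilde P_1)+o(1).\qquad\square
$$

### S3. Proof of Theorem 1

Because $\beta>\beta^*>1/2$, Lemma 2 applies. It suffices to show that $E_SL_S\to1$ in $L^1(\tilde P_0)$, for which we use the usual truncated second moment.

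A fixed scaled $t_3$ density $q$ satisfies $q(t-a)\le C(1+|a-a'|)^4q(t-a')$. Convolution with a normal density preserves this inequality. By A3, the coordinate $\bar\ell_i$ therefore contributes at most a factor $n^{o(1)}$ to $L$.

Write the other coordinates as $\tilde c(\sigma)+\sqrt{2\log n}\,y$. Let $\mathcal I_n$ be defined as $\mathcal I$, using the vectors $\{\tilde c(g)-\tilde c(\sigma)\}/\sqrt{2\log n}$. Uniformly in $y$,

$$
L\le n^{\mathcal I_n(y)-\|y\|^2+o(1)}.
$$

Under $h_\sigma$, the vector $y$ has density $n^{-\|y\|^2+o(1)}$, and $P(\|y\|>2)\le n^{-4+o(1)}$. By (4.1) and the continuity of $\beta^*$,

$$
\begin{aligned}
kE_\sigma\min(1,kL/n)
&\le\sup_{\|y\|\le2}n^{\min\{1-\beta-\|y\|^2,\ 1-2\beta+\mathcal I_n(y)-2\|y\|^2\}+o(1)}+o(1)\\
&\le n^{\beta^*-\beta+o(1)}+o(1)\to0.
\end{aligned} \tag{S.7}
$$

Let $\bar L=L\,1\{L\le n/k\}$ and $T=E_S\prod_{i\in S}\bar L(\xi_i)$. By (S.7),

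$$
E_0T=\{1-P_\sigma(L>n/k)\}^k\to1.
$$

Let $s=\max(1,E_0\bar L^2)$. Since $E_0\bar L^2=E_\sigma\bar L$ and $k^2/n\to0$, (S.7) also gives $k^2s/n\to0$. Hence

$$
E_0T^2\le E\,s^{|S\cap S'|}\le\exp(k^2s/n)\to1,
$$

so $T\to1$ in $L^2$. Finally, $E_SL_S-T$ is nonnegative and has mean $o(1)$. $\square$

### S4. Proof of Theorem 2

*Step 1. Level.* Condition on the split and on the data outside a fold. Under either hypothesis, $N(C)$ is a sum of independent Bernoulli variables. Denote its mean by $\nu(C)$.

At most $n$ cubes have $\nu(C)\ge1$. For each of them, Bernstein's inequality gives

$$
P\big(|\sqrt{N(C)}-\sqrt{\nu(C)}|>\log n\big)\le2e^{-c\log^2n}.
$$

For any other cube, such a deviation requires $N(C)\ge j=\lceil\log^2n\rceil$, which has probability at most $\nu(C)/j!$. Thus, with probability tending to one,

$$
\sup_C|\sqrt{N(C)}-\sqrt{\nu(C)}|\le\log n\quad\text{in every fold}. \tag{S.8}
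$$

Under $H_0$, $\nu/n_*$ is a mixture of at most $G$ Gaussian components with identity covariance. It satisfies the first condition in (3.1) by (S.8). It satisfies the second because $nP(\chi_d^2>2\log n+\sqrt{\log n})\to0$. None of these bounds depends on the parameters.

*Step 2. An accepted fit is close to the main groups.* Under $H_1$, choose a fold with $k_*\ge k/J$ discordant subjects. With probability tending to one, its group proportions are $\pi+o(1)$. Write $\nu=\nu_0+\nu_1$ for the contributions of its concordant and discordant subjects.

Suppose that (S.8) holds and that $F$ satisfies (3.1). Then, on every cube,

$$
|n_*F-\nu_0-\nu_1|=\tilde O(\sqrt{\nu_0+\nu_1}+1). \tag{S.9}
$$

In particular, $\sup_C|F(C)-\nu_0(C)/n_*|\le\eta$, where $\eta=\tilde O(n^{-1/2}+k_*/n)$.

The cube containing $\hat c(g)$ has $F$-mass bounded away from zero. Hence some component of $F$ has weight bounded away from zero and center within $O(1)$ of $\hat c(g)$. By Lemma 1, the distances between the $\hat c(g)$ diverge, so this matches the components of $F$ one-to-one with those of $\nu_0/n_*$.

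Let $\epsilon$ be the largest discrepancy in weight or center between matched components, attained at $g$. Consider the cube containing $\hat c(g)$ and its $d$ neighbors in the positive coordinate directions. For a single component $wN(\mu,I)$, the log ratio of the mass of the $j$th neighbor to that of the first cube depends only on the $j$th coordinate of $\mu$. Its derivative is the difference between two truncated normal means, and is positive.

On the bounded range in question, $(w,\mu)$ is therefore a Lipschitz function of these $d+1$ masses. The other components are far away, so their contributions differ between the two mixtures by $o(\epsilon)$. It follows that $\epsilon\le C\{\eta+o(\epsilon)\}$, and hence $\epsilon=O(\eta)$.

*Step 3. Power.* If $\min_g\Gamma_{gg}>1$, Lemma 1 and Step 2 show that a discordant subject violates the second condition in (3.1), with probability tending to one.

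Now let $\beta<\beta^*$. Take a maximizer $y=\sum_gt_ge_g$ of (4.1), and let $C$ be the cube containing $\hat c(\sigma)+\sum_gt_g\{\hat c(g)-\hat c(\sigma)\}$. By Lemma 1,

$$
\nu_0(C)=n^{1-\mathcal I(y)+o_P(1)},\qquad \nu_1(C)=k_*n^{-\|y\|^2+o_P(1)}.
$$

This cube is within $O(\sqrt{\log n})$ of all centers, so Step 2 gives $n_*F(C)=\nu_0(C)\{1+\tilde O(\eta)\}$. Substituting in (S.9), and using $\nu_0(C)\le n$, we obtain

$$
\nu_1(C)=\tilde O\big\{k_*\nu_0(C)/n+\sqrt{\nu_0(C)}+1\big\}. \tag{S.10}
$$

Because $\beta^*>1/2$, we have $\mathcal I(y)>2\|y\|^2$. Thus $\nu_1(C)$ exceeds the first term on the right by a power of $n$. Because $\beta<\beta^*$, we have

$$
1-\beta-\|y\|^2>\max\{0,(1-\mathcal I(y))/2\},
$$

so $\nu_1(C)$ also exceeds the other two terms by a power of $n$. This contradicts (S.10), and the fold does not pass.

*Step 4. Uniformity.* We have $\phi'(x)\le2x/(x+\gamma)$. By (S.1), (S.2), and the Lipschitz fact, changing $\Theta$ by a factor $1\pm\delta_n$ changes $K$ by $O(\delta_n\log n)$. Hence every sequence in $\mathcal N_1$ satisfies A1 and A2 with the same $\beta$ and $\Gamma$, which proves uniformity. $\square$

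### S5. Proof of Theorem 3

We use the shapes of the second outcome and drop its index. Let $n_1$ now count all subjects with $\tau_{i1}=1$, and put $\delta=\theta_1-\theta_2$.

(i) Split each observed group at random into two halves. Let $\hat d$ be the difference between the group means in the first half. In the second half, compute the within-group sum of squares of $\langle Y_i,\hat d\rangle/\|\hat d\|$. Under $H_0$, this has an exact chi-square distribution with about $n/2$ degrees of freedom, and we reject above its upper $\alpha$ quantile.

Under the stated alternative, $k\to\infty$. Given the split and $\hat d$, the statistic is noncentral chi-square, with noncentrality

$$
\{1+o_P(1)\}\frac k2\,\frac{\langle\delta,\hat d\rangle^2}{\|\hat d\|^2}.
$$

Given the split, $\hat d=(1-o(1))\delta+N(0,s^2I)$, where $s^2\asymp1/n$. Thus $\|\hat d\|^2=O_P(\Delta^2+\gamma)$. The variable $\langle\delta,\hat d\rangle$ is normal with mean $(1-o(1))\Delta^2$. Whatever its variance, $P(|\langle\delta,\hat d\rangle|\le\epsilon\Delta^2)\le C\epsilon$ for $\epsilon\le1/4$. Hence the noncentrality divided by $\sqrt n$ diverges in probability, and the power tends to one.

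(ii) Fix the curves of the first outcome and all levels. The corresponding data then have the same law under both hypotheses. Set $\theta_2=0$. Under $H_1$, let $\theta_1=\delta$, and choose the discordant set $S$ uniformly from the first group. Under $H_0$, let $\theta_1=(1-k/n_1)\delta$.

If $\gamma\le\Delta^2$ or $p\le\log n$, take $\delta$ to be a fixed vector of norm $\Delta$. Otherwise, draw $\delta\sim N(0,\Delta^2I/p)$. The squared distances lie in the stated range with probability tending to one.

The mean $\bar Y$ of the first group has the same law under both hypotheses, as do the data of the second group. Given $\bar Y$, we have $\delta\sim N(\hat\delta,vI)$.

- For fixed $\delta$, $v=0$ and $\|\hat\delta\|^2=\Delta^2\le\max\{2\rho^2,(\log n)/n\}$.
- For Gaussian $\delta$, $v\le\Delta^2/p\le1/n$, $pv^2\le2\rho^2/n$, and $E\|\hat\delta\|^2\le\Delta^4/\gamma\le2\rho^2$.

In both cases, $t=2\rho^2+2\|\hat\delta\|^2$ satisfies $t=O_P(1)$ and $tk/\sqrt n=o_P(1)$.

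The residuals in the first group are pure noise under $H_0$. Under $H_1$, they are shifted by $-\{1_S-(k/n_1)\mathbf 1\}\delta^T$. Let $(S',\delta')$ be a conditionally independent copy of $(S,\delta)$, and let $X=|S\cap S'|-k^2/n_1$. Given $\bar Y$, the second moment of the likelihood ratio is

$$
Ee^{X\langle\delta,\delta'\rangle}
=E\Big[(1-v^2X^2)^{-p/2}\exp\Big\{\frac{X\|\hat\delta\|^2}{1-vX}\Big\}\Big]
\le Ee^{t|X|},
$$

where we used $|X|\le k=o(n)$.

We have $EX^2\le k^2/n_1$ and $Ee^{sX}\le\exp\{(k^2/n_1)(e^s-1-s)\}$. Therefore,

$$
Ee^{t|X|}-1\le t\,(EX^2)^{1/2}(Ee^{2t|X|})^{1/2}=o_P(1).
$$

The conditional total variation distance tends to zero in probability. Because it is bounded, the unconditional distance also tends to zero. $\square$
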